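# Structural Independence Requires Doubly Exponentially Many Horn Rules in Every Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural semi-graphoid relations are governed by the rules of independence that can be proven by cancelling multiinformation terms. Studený showed that no finite set of rules generates them all. His argument depends on the language, however: his rules, and four of the five generalized rules of Bolt and van der Gaag, follow from finitely many schemata once auxiliary statements are admitted. In this paper, we prove that no choice of auxiliary statements gives a small complete system. For large $n$, every system of Horn rules over $n$ variables that is sound for discrete distributions and derives all multiinformation rules has at least $2^{2^{n/25}}$ rule instances. The bound persists when the independent pairs are confined to any graph on the variables without isolated vertices, except for a star, where $2^{O(n)}$ instances suffice. The proof embeds exponentially large systems of linear equations into independence relations, and applies a known lower bound on monotone circuits for matching.

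**Keywords:** Probabilistic independence · Rules of independence · Structural semi-graphoid relations · Auxiliary statements · Monotone circuits

## 1 Introduction

Reasoning about probabilistic independence has developed along two lines. The first applies qualitative rules, starting from the semi-graphoid rules of Pearl and his co-workers [13]. The second, initiated by Studený [16,19], calculates with the multiinformation function. It leads to the class of structural semi-graphoid relations, for which implication can be decided by linear programming [6]. Over four variables, seven rules capture this class exactly [18]. Bolt and van der Gaag [5] extended five of these to infinite families $G3,\dots,G7$, each with its own combinatorial structure, and proposed to search for further such structures. More families were given by Bolt [4].

Two limits of the rule-based approach are known. Studený [17] proved that finitely many rules characterize neither the probabilistic nor the structural relations. His theorem concerns rules that mention independence statements only. As Sagiv and Walecka [15] found for database dependencies, such an obstruction can disappear when a second kind of statement is admitted, and this happens to the rules in Studený's proof. Furthermore, probabilistic implication is undecidable, as shown by Li [11] and by Kühne and Yashfe [10]. That result says nothing about the structural class, which is decidable. Neither result thus excludes that a few rules in a well-chosen richer language generate all multiinformation rules.

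In this paper we exclude this possibility. We allow Horn rules over arbitrary auxiliary statements, with any number of premises, and require only that the derived independences are correct for discrete distributions. We show that, for large $n$, such a system needs doubly exponentially many rule instances to derive all multiinformation rules over $n$ variables. Linear programming decides the same implications in singly exponential time. We also determine which combinatorial structures cause this gap: among the graphs without isolated vertices, every graph other than a star does. Finally, we extend the bound to proofs by case distinction.

## 2 Preliminaries

We recall multiinformation rules and define the rule systems to which our bounds apply. All proofs are given in the appendix.

### 2.1 Triplets and Multiinformation Rules

Let $V$ be a set of $n$ random variables, each with a finite set of values that is not fixed in advance. Capital letters denote subsets of $V$, lower-case letters denote single variables, and concatenation denotes union. Logarithms have base 2. A *triplet* $\theta=\langle A,B\mid C\rangle$ consists of disjoint sets with $A,B\neq\varnothing$. It *holds* in a distribution if $A$ and $B$ are independent given $C$.

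An *expression* is a formal integer combination of terms $M(S)$, $S\subseteq V$. Its *length* is the sum of the absolute values of its coefficients. With a triplet $\theta$ we associate the expression

$$I(\theta)=I(A;B\mid C)=M(ABC)+M(C)-M(AC)-M(BC).$$

We write $I_m(\theta)$ for its value when a function $m:2^V\to\mathbb R$ is substituted for $M$. The function $m$ is *supermodular* if $I_m(\theta)\ge0$ for all $\theta$, and it *satisfies* $\theta$ if $I_m(\theta)=0$. For the multiinformation function $m$ of a distribution, $I_m(\theta)$ is the conditional mutual information. This function is therefore supermodular, and satisfies exactly the triplets that hold [16,19].

A *multiinformation rule* is an equivalence

$$\theta_1\wedge\dots\wedge\theta_p\leftrightarrow\theta'_1\wedge\dots\wedge\theta'_q\qquad\text{with}\qquad\sum_iI(\theta_i)=\sum_jI(\theta'_j),$$

in which triplets may be repeated. The semi-graphoid rules and $G3,\dots,G7$ are of this kind.

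We restate four of the rules from [5], with the sets renamed. Let $A,B,X_1,\dots,X_q$ be non-empty and disjoint, and put $X_{<i}=X_1\cdots X_{i-1}$ and $X_{>i}=X_{i+1}\cdots X_q$. All conjunctions range over $i=1,\dots,q$.

$$
\begin{aligned}
G3:\ &\bigwedge\big[\langle Y_i,X_i\mid X_{<i}\rangle\wedge\langle Y_i,X_i\mid X_{>i}Y'_i\rangle\big]\leftrightarrow\bigwedge\big[\langle Y_i,X_i\mid X_{<i}Y'_i\rangle\wedge\langle Y_i,X_i\mid X_{>i}\rangle\big]\\
G4:\ &\bigwedge\big[\langle A,X_i\mid X_{<i}B_i\rangle\wedge\langle B,X_i\mid X_{>i}A_i\rangle\big]\leftrightarrow\bigwedge\big[\langle B,X_i\mid X_{<i}A_i\rangle\wedge\langle A,X_i\mid X_{>i}B_i\rangle\big]\\
G5:\ &\bigwedge\langle X_i,X_{i+1}\mid X_{i+2}\rangle\leftrightarrow\bigwedge\langle X_{i+1},X_{i+2}\mid X_i\rangle\\
G6:\ &\bigwedge\langle A,X_i\mid X_{i+1}\cdots X_{i+k}\rangle\leftrightarrow\bigwedge\langle A,X_{i+k}\mid X_i\cdots X_{i+k-1}\rangle
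\end{aligned}
$$

In $G3$ and $G4$ the number $q$ is even. For odd $i$ we have $(Y_i,Y_i')=(A_i,B_i)=(A,B)$, and for even $i$ we have $(Y_i,Y_i')=(B,A)$ and $A_i=B_i=\varnothing$. In $G5$ and $G6$ indices are taken modulo $q\ge3$, and $1\le k<q$. The rules that Studený used in [17] are the instances of $G6$ with $k=1$.

### 2.2 Structural Implication and the Graph of a Rule

The structural semi-graphoid relations are the sets of all triplets satisfied by some one supermodular function [19, Sect. 5.4.2]. A set $P$ of triplets *structurally implies* $\theta$ if every supermodular function satisfying $P$ satisfies $\theta$. It *probabilistically implies* $\theta$ if $\theta$ holds in every distribution in which $P$ holds. Every structural implication is also probabilistic.

Let $H$ be a graph with vertex set $V$. A triplet is *on $H$* if it has the form $\langle a,b\mid K\rangle$, where $ab$ is an edge and $K$ is arbitrary. A rule is on $H$ if all its triplets are. These are the graphs by which the rules are depicted in [5]. With singletons for its sets, $G6$ is on a star, $G5$ is on a cycle, $G3$ is on two disjoint stars, and $G4$ and $G7$ are on complete bipartite graphs.

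The following lemma is a version for graphs of the usual duality between imsets and supermodular functions [19].

**Lemma 1.** *Let $P\cup\{\theta\}$ be a set of triplets on $H$. Then $P$ structurally implies $\theta$ if and only if some multiinformation rule on $H$ has all its premises in $P$ and has $\theta$ among its consequents.*

### 2.3 Rule Systems with Auxiliary Statements

A *language* over $V$ is any set of statements that includes the triplets. Its other statements are called *auxiliary*. They may express comparisons of dependence strength, for example, or independences among copies of variables as in [3]. They need not have any interpretation at all.

A *Horn system* over $V$ is a set of rule instances

$$\sigma_1\wedge\dots\wedge\sigma_p\to\sigma\qquad(p\ge0)$$

in some language over $V$. Its *size* is the number of these instances. A statement is *derivable* from a set $P$ of triplets if it lies in the smallest set that contains $P$ and is closed under the instances. The system is

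- *sound* if every triplet derivable from any set $P$ of triplets is probabilistically implied by $P$;
- *complete on $H$* if, for every multiinformation rule on $H$, each triplet on one side is derivable from the triplets on the other side.

A system that derives all multiinformation rules is complete on every graph. We note that a derivation may use triplets that are not on $H$, and that a sound system may contain probabilistically valid rules that are not structural.

### 2.4 Monotone Circuits and Resolution

A *monotone circuit* is a Boolean circuit of binary $\wedge$- and $\vee$-gates. The function $\mathrm{Match}_r$ takes the $r^2$ adjacency bits of a bipartite graph with $r$ vertices on each side, and tells whether the graph has a perfect matching. The *width* of a clause is its number of literals. We use two results from complexity theory.

**Fact 1** (Cavalar, Göös, Riazanov, Sofronova and Sokolov [7, Theorem 1]). *Every monotone circuit for $\mathrm{Match}_r$ has at least $2^{r^{1/3-o(1)}}$ gates.*

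**Fact 2** (Ben-Sasson and Wigderson [2]). *If a set of clauses of width at most $w$ has a tree-like resolution refutation with $N$ clauses, then it has a resolution refutation whose clauses all have width at most $w+\log N$.*

## 3 Bounding the Size of Rule Systems

We first show what auxiliary statements can achieve. The idea is to let a derivation remember short inequalities. For $w\ge4$, the system $\mathcal C_w$ has an auxiliary statement $[f]$, read as $f\ge0$, for every expression $f$ of length at most $w$. Its rules are

$$
\begin{aligned}
C1:\quad&\to[I(\theta)]\\
C2:\quad&\theta\leftrightarrow[-I(\theta)]\\
C3:\quad&[f]\wedge[g]\to[f+g]
\end{aligned}
$$

where $f$, $g$ and $f+g$ have length at most $w$. These rules preserve truth for every supermodular function, so $\mathcal C_w$ derives structural implications only. For fixed $w$, it is given by finitely many schemata with subsets of $V$ as arguments, and has size $2^{O(n)}$.

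**Proposition 1.**

1. *The system $\mathcal C_8$ derives all instances of $G3$, $G4$, $G5$ and $G6$, in both directions.*
2. *For triplets on a star, derivability in $\mathcal C_8$, structural implication and probabilistic implication coincide.*

As an example, take $G5$ with $q=5$. Its premises give, one comparison at a time,

$$I(X_1;X_2)\le I(X_2;X_3)\le I(X_3;X_4)\le I(X_4;X_5)\le I(X_5;X_1)\le I(X_1;X_2).$$

Rule $C3$ turns these into equalities, from which the consequents follow. No statement needs more than eight terms, however long the cycle is. The second part of the proposition is the probabilistic counterpart of the completeness theorem of Sagiv and Walecka [15], and uses their idea of a search along paths.

A system of finitely many schemata thus derives all the rules on which Studený's theorem rests. A bound for all languages needs rules of another kind. We obtain these from the next proposition, which says that triplets on any graph other than a star can perform arbitrary additions.

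An *addition system* is a finite set of equations $x+y=z$ between unknowns, which need not be distinct. Every homogeneous system of linear equations with integer coefficients, in non-negative unknowns, can be brought into this form by repeated doubling and by naming partial sums.

**Proposition 2.** *Let $H$ be a graph on $V$ that has no isolated vertices and is not a star. Let $E$ be an addition system with at most $s$ unknowns and at most $s$ equations, where $1\le s\le2^{n/4}/(54n)$. Then there are a set $\Gamma$ of triplets on $H$ and distinct triplets $\theta_x$ on $H$, one for each unknown $x$, with the following properties.*

1. *For every supermodular function $m$ satisfying $\Gamma$, the numbers $I_m(\theta_x)$ form a non-negative solution of $E$.*
2. *For every non-negative integer solution of $E$, there is a distribution in which $\Gamma$ holds and in which the conditional mutual information of each $\theta_x$ equals the value of $x$.*

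Both parts are needed for our bound. The first produces multiinformation rules, which a complete system must derive. The second produces distributions, which limit what a sound system may derive. The number of equations can be exponential in $n$ because equations and unknowns are represented by conditioning sets rather than by variables. The proposition is similar in spirit to the universality theorem of De Loera and Onn for transportation polytopes [8].

As an example, consider unknowns $t$ and $x_{ij}$, $1\le i,j\le r$, with

$$\sum_jx_{ij}=t\quad\text{for all }i,\qquad\sum_ix_{ij}=t\quad\text{for all }j.\tag{1}$$

Let $G$ be a bipartite graph, and add to $\Gamma$ the triplets $\theta_{x_{ij}}$ of all non-edges of $G$. If two rows have one and the same column as their only neighbour, then $2t\le t$, so $\theta_t$ follows. In general, $\theta_t$ follows precisely when $G$ has no perfect matching. Hall's marriage theorem thereby becomes a family of rules of independence.

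Derivations by Horn rules can be simulated by monotone circuits. Afrati, Cosmadakis and Yannakakis [1] used this, together with the hardness of matching, to limit the power of Datalog. Combining their argument with Proposition 2 and Fact 1 gives our main result.

**Proposition 3.** *There is a constant $n_0$ with the following property. Let $H$ be a graph on $n\ge n_0$ variables that has no isolated vertices and is not a star. Then every Horn system, in any language, that is sound and complete on $H$ has size at least*

$$2^{2^{n/25}}.$$

*In particular, this bound holds for every sound Horn system that derives all multiinformation rules over $n$ variables.*

There are at most $n^22^n$ triplets on $H$. Listing all structural implications among them gives a sound and complete system of size $2^{2^{O(n)}}$. Propositions 1 and 3 therefore classify the graphs without isolated vertices: the least size of a sound and complete system is $2^{O(n)}$ for a star, and $2^{2^{\Theta(n)}}$ for every other graph. Of the five combinatorial structures in [5], only that of $G6$ admits a small complete system. Even a path, or a set of disjoint edges, does not.

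**Corollary 1.** *Let $H$ be as in Proposition 3.*

1. *Fix finitely many Horn rule schemata, with arbitrary auxiliary predicates and side conditions. Let each have finitely many arguments, ranging over subsets of $V$, over sequences of disjoint non-empty subsets of $V$, or over $\{0,\dots,n\}$. For large $n$, their instances do not form a system that is both sound and complete on $H$.*
2. *For large $n$, the system $\mathcal C_w$ is not complete on $H$ if $w\le2^{n/26}$.*

The first part covers any finite collection of generalized rules in the style of [4,5], also when combined with new predicates. For this part, Razborov's earlier bound $r^{\Omega(\log r)}$ for matching [14] can replace Fact 1, since it gives size $2^{\Omega(n^2)}$. The second part shows that some multiinformation proofs must pass through exponentially long expressions, however they are divided into steps.

To conclude this section, we admit negation and disjunction. A *clausal system* consists of a finite language $\Sigma$ and a set of clauses, that is, disjunctions of statements and negated statements. It is *sound* if, for every distribution, the truth values of the triplets extend to an assignment on $\Sigma$ that satisfies all clauses.

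A *proof by cases* of $\theta$ from $P$ is a binary tree in which each inner node splits on the truth of a statement. The assumptions leading to each leaf must falsify a clause, falsify a member of $P$, or make $\theta$ true. The leaves are the *cases* of the proof.

**Proposition 4.** *Let $H$ be as in Proposition 3, with $n$ sufficiently large. Consider a sound clausal system with $\log|\Sigma|\le2^{n/100}$ whose clauses have width at most $2^{n/100}$. Then some multiinformation rule on $H$ has a consequent with no proof from the rule's premises in fewer than $2^{2^{n/40}}$ cases.*

## 4 Conclusions and Future Research

Auxiliary statements reduce several infinite families of independence rules, including Studený's, to finitely many schemata. We showed that they cannot do so for the structural class as a whole: in every language, a sound and complete Horn system has doubly exponential size. The cause is that triplets on a non-star graph without isolated vertices can express exponentially many additions. This gives a precise sense in which calculating with multiinformation is exponentially more economical than applying qualitative rules.

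Two questions remain. We have not optimized the constant $1/25$, and do not know its best value. Also, the distributions in our proof have zero probabilities. Our bounds therefore do not cover systems that are sound for strictly positive distributions only, such as those containing the intersection rule, and it would be of interest to extend them to that setting.

## Appendix: Proofs

### Lemma 1

Suppose that such a rule exists, and let $m$ be supermodular and satisfy $P$. The values $I_m$ of the consequents are non-negative and sum to zero, so $m$ satisfies $\theta$.

Conversely, let $P$ structurally imply $\theta$. Call a triplet *elementary* if its first two sets are singletons. By the chain rule, the expression of any triplet is a sum of expressions of elementary triplets. Hence $I_m(\theta)\le0$ follows from the inequalities $I_m(\eta)\ge0$ for elementary $\eta$ and $I_m(\pi)\le0$ for $\pi\in P$. By Farkas' lemma, there are non-negative rationals $\lambda_\pi,\mu_\eta$ with

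$$\sum_{\pi\in P}\lambda_\pi I(\pi)=I(\theta)+\sum_\eta\mu_\eta I(\eta).$$

Clearing denominators gives a multiinformation rule.

To see that this rule is on $H$, let $ab$ be a non-edge. Put $m(S)=1$ if $a,b\in S$, and $m(S)=0$ otherwise. For an elementary triplet $\langle c,d\mid K\rangle$, the value $I_m$ is $1$ if $\{c,d\}=\{a,b\}$ and is $0$ otherwise. The left-hand side vanishes at $m$, so $\mu_\eta=0$ for every $\eta$ on the pair $ab$. ∎

### A Construction of Distributions

Our distributions use the secret-sharing scheme of Ito, Saito and Nishizeki [9]. Fix a non-empty set $Z\subseteq V$ of *centres*. Let $\xi$ be uniform on $\mathbb F_2^d$, and let every centre be equal to $\xi$.

A *lock* is a pair $(T,U)$, where $\varnothing\ne T\subseteq V\setminus Z$ and $U$ is a space of linear forms on $\mathbb F_2^d$. Let $\xi_U\in\mathbb F_2^{\dim U}$ list the values at $\xi$ of a fixed basis of $U$. Given $\xi$, the lock hands to each member of $T$ a *share* in $\mathbb F_2^{\dim U}$. These shares are uniform subject to having sum $\xi_U$.

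For a finite family of locks, we choose the shares of different locks independently given $\xi$. Each variable outside $Z$ is the tuple of its shares, and is constant if it has none. For $S\subseteq V\setminus Z$, let $U(S)$ be the sum of the spaces $U$ of all locks $(T,U)$ with $T\subseteq S$.

**Lemma 2.** *In this distribution, the following statements hold.*

1. *For $S\subseteq V\setminus Z$ we have $I(\xi;S)=\dim U(S)$. Hence, for $a\in Z$ and $\ell\notin SZ$,*
$$I(a;\ell\mid S)=\dim U(S\ell)-\dim U(S).$$
2. *If no lock contains both of two variables $b,c\notin Z$, then $I(b;c\mid K\xi)=0$ for all $K\subseteq V\setminus Zbc$.*

*Proof.* Given $\xi$, the probability of a value of $S$ is a product with one factor per lock. For $T\not\subseteq S$ the factor is constant, because any proper subset of the shares of a lock is uniform. For $T\subseteq S$ it is a constant times the indicator that the shares sum to $\xi_U$. Given $S$, the vector $\xi$ is therefore uniform on a coset of the annihilator of $U(S)$. This proves the first statement.

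Given $\xi$, the locks are independent. Fixing the value of $K$ imposes a separate condition on each lock, so they remain independent. Since $b$ and $c$ hold shares of disjoint sets of locks, the second statement follows. ∎

### Proposition 1

*Part 1.* Suppose that the premises $\theta_1,\dots,\theta_p$ and consequents $\theta'_1,\dots,\theta'_p$ of a rule, with $p\ge2$, can be numbered so that

$$I(\theta'_j)-I(\theta_j)=f_j-f_{j-1},\tag{2}$$

where $f_0,\dots,f_p$ have length at most four and $f_p=f_0$.

From the premises, $\mathcal C_8$ derives $[-I(\theta_j)]$ and $[I(\theta'_j)]$, and hence $[f_j-f_{j-1}]$, for every $j$. Now fix $j$, and add the other $p-1$ of these differences in cyclic order, starting at $j+1$. Every partial sum has the form $f_i-f_j$, of length at most eight. The last one gives $[f_{j-1}-f_j]=[I(\theta_j)-I(\theta'_j)]$. Adding $[-I(\theta_j)]$ gives $[-I(\theta'_j)]$, and thus $\theta'_j$. The reverse direction follows upon negating all $f_j$.

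It remains to find the $f_j$ for the four rules. For $G5$ they run through the expressions $I(X_i;X_{i+1}\mid\varnothing)$, and for $G6$ through $I(A;X_i\cdots X_{i+k-1}\mid\varnothing)$. In both cases (2) is the chain rule.

For $G3$ and $G4$, let a set $K$ start as $\varnothing$, gain $X_1,\dots,X_q$ one by one, and then lose them in the same order. The $f_j$ are the successive expressions $f(K)$, defined as follows. For $G3$ we take $f(K)=I(A;B\mid K)$, so that

$$f(KX)-f(K)=I(A;X\mid KB)-I(A;X\mid K)=I(B;X\mid KA)-I(B;X\mid K).$$

For $G4$ we take $f(K)=M(KB)-M(KA)$, so that

$$f(KX)-f(K)=I(B;X\mid K)-I(A;X\mid K)=I(B;X\mid KA)-I(A;X\mid KB).$$

In both rules, the step that gains $X_i$ gives (2) for the two triplets involving $X_i$ and $X_{<i}$. The step that loses $X_i$ gives (2) for the two triplets involving $X_i$ and $X_{>i}$.

*Part 2.* Derivable implications are structural, and structural implications are probabilistic. It thus suffices to refute every non-derivable implication by a distribution.

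Let $a$ be the centre of the star, let $P$ be the set of premises, and let $\theta=\langle a,\ell_0\mid K\rangle$. Since $C2$ gives symmetry, we may assume that all triplets have $a$ as their first argument. For $S\subseteq V\setminus a$ put $f_S=M(Sa)-M(S)$, so that $I(a;\ell\mid S)=f_{S\ell}-f_S$.

Form a directed graph on the subsets of $V\setminus a$. It has all arcs $S\to S\ell$, and has the arc $S\ell\to S$ whenever $\langle a,\ell\mid S\rangle\in P$. If $T$ is reachable from $S\ne T$, then $[f_T-f_S]$ is derivable from $P$. So, if $\theta$ is not derivable, the family $\mathcal R$ of sets reachable from $K\ell_0$ does not contain $K$. This family is closed under supersets, and hence does not contain $\varnothing$.

Take $Z=\{a\}$ and $d=1$, with one lock for each $T\in\mathcal R$, carrying the full space of forms. Then $\dim U(S)$ is $1$ for $S\in\mathcal R$ and is $0$ otherwise. For $\langle a,\ell\mid S\rangle\in P$, the sets $S$ and $S\ell$ are both inside or both outside $\mathcal R$. By Lemma 2, $P$ holds and $\theta$ fails. ∎

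### Proposition 2

The bound on $s$ implies $n\ge40$. We proceed in five steps.

*Step 1: a subgraph of $H$.* We find an edge $bc$, disjoint non-empty sets $Z,L\subseteq V\setminus bc$ with $|L|\ge n/2-1$, and for each $\ell\in L$ a neighbour $a_\ell\in Z$.

Take a minimal set of edges that covers all vertices. It forms disjoint stars, with $l_1\ge\dots\ge l_q\ge1$ leaves respectively.

If $q=1$, then $H$ has an edge $bc$ between two leaves, since it is not itself a star. Let $Z$ consist of the centre, and let $L$ consist of the other $n-3$ leaves.

If $q\ge2$, let $bc$ be an edge of the last star, and let $Z$ and $L$ consist of the centres and the leaves of the other stars. Then $|L|\ge l_q+q-2$, so $n=|L|+l_q+q\le2|L|+2$.

*Step 2: a system that can be solved by subspaces.* We construct a new addition system $E'$ that retains the unknowns of $E$. For each equation $x+y=z$ of $E$, we introduce three new unknowns and the equation $x'+y'=z'$. For each of the three pairs $(v,v')=(x,x'),(y,y'),(z,z')$, we introduce two more new unknowns $g,h$ and the equations

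$$v+g=h,\qquad v'+g=h.$$

Finally we introduce an unknown $o$ and, for every other unknown $v$, the equations

$$v+o=v,\qquad o+v=v.\tag{3}$$

The system $E'$ consists of the equations introduced in this step. It has at most $10s$ unknowns besides $o$, and at most $27s$ equations. Every solution of $E'$ has $v=v'$ for all pairs, and so restricts to a solution of $E$.

Now let a non-negative integer solution of $E$ be given. We claim that there are subspaces $U_v$ of a finite vector space over $\mathbb F_2$, one for each unknown of $E'$, such that $\dim U_x$ is the given value for each unknown $x$ of $E$, and

$$U_o=0,\qquad U_x\oplus U_y=U_z\quad\text{for every equation }x+y=z\text{ of }E'.\tag{4}$$

Choose linearly independent subspaces for the unknowns of $E$ and for all unknowns $x',y'$, with $\dim U_{x'}=\dim U_x$ and $\dim U_{y'}=\dim U_y$ as given by the solution. Put $U_{z'}=U_{x'}\oplus U_{y'}$. For each pair $(v,v')$, the spaces $U_v$ and $U_{v'}$ then have equal dimension and zero intersection. Choose an isomorphism $\varphi:U_v\to U_{v'}$, and put

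$$U_h=U_v\oplus U_{v'},\qquad U_g=\{e+\varphi(e):e\in U_v\}.$$

The space $U_g$ is a complement of both $U_v$ and $U_{v'}$ in $U_h$. With $U_o=0$, this proves (4).

*Step 3: the triplets.* Choose disjoint sets $L_1,L_2\subseteq L$, both of size $k=\lfloor|L|/2\rfloor\ge n/4-1$. Each has at least

$$\frac{2^k}{k+1}\ge\frac{2^{n/4-1}}{n}\ge27s$$

subsets of size $\lfloor k/2\rfloor$. Assign distinct such subsets $K_e\subseteq L_1$ to the equations $e$ of $E'$, and distinct such subsets $N_v\subseteq L_2$ to its unknowns $v\ne o$. These sets are non-empty, and none contains another. Put $N_o=\varnothing$.

For an equation $e$ of the form $x+y=z$, define a map from the subsets of $bc$ to the unknowns by

$$e(\varnothing)=o,\qquad e(b)=x,\qquad e(c)=y,\qquad e(bc)=z.$$

For $S\subseteq S'\subseteq Lbc$ with $S'\setminus S\subseteq L$, let $\Lambda(S,S')$ be the set of all triplets $\langle a_\ell,\ell\mid R\rangle$ with $S\subseteq R\subseteq S'$ and $\ell\in S'\setminus R$.

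For each unknown $x$ of $E$, choose $\ell_x\in N_x$, put $N_x^-=N_x\setminus\ell_x$, and define

$$\theta_x=\langle a_{\ell_x},\ell_x\mid N_x^-b\rangle.$$

These triplets are distinct, since $\theta_x$ determines $N_x$. The set $\Gamma$ consists of the following triplets, all of which are on $H$.

- **(Γ1)** The triplets $\langle a_\ell,\ell\mid SJ\rangle$, for $\ell\in L$, $S\subseteq Lbc\setminus\ell$ and $\varnothing\ne J\subseteq Z\setminus a_\ell$.
- **(Γ2)** The triplets $\langle b,c\mid KJ\rangle$, for $J\subseteq Z$ and for $K$ equal to $\varnothing$ or to some $K_e$.
- **(Γ3)** The triplets in $\Lambda(K_eD,\,K_eN_vD)$ and in $\Lambda(N_vD,\,K_eN_vD)$, for each equation $e$ of $E'$ and each $D\subseteq bc$, with $v=e(D)$.
- **(Γ4)** The triplets in $\Lambda(b,\,N_x^-b)$, for each unknown $x$ of $E$.

*Step 4: from supermodular functions to solutions.* Let $m$ be supermodular and satisfy $\Gamma$. For $S\subseteq Lbc$ put

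$$u(S)=-\sum_{J\subseteq Z}(-1)^{|J|}\,m(SJ).$$

For a single centre this is, up to a constant, the information that $S$ carries about the centre. For several centres it is a form of McGill's interaction information [12].

Let $\ell\in L\setminus S$. Pairing each $J\subseteq Z\setminus a_\ell$ with $Ja_\ell$, and then using (Γ1), we find

$$u(S\ell)-u(S)=\sum_{J\subseteq Z\setminus a_\ell}(-1)^{|J|}\,I_m(a_\ell;\ell\mid SJ)=I_m(a_\ell;\ell\mid S).\tag{5}$$

In particular, $u(S)=u(S')$ whenever $\Lambda(S,S')\subseteq\Gamma$. For $K=\varnothing$ and for $K=K_e$, (Γ2) gives

$$u(Kbc)+u(K)-u(Kb)-u(Kc)=-\sum_{J\subseteq Z}(-1)^{|J|}\,I_m(b;c\mid KJ)=0.\tag{6}$$

For $D\subseteq bc$ and an unknown $v$ of $E'$, put $\omega_D(v)=u(N_vD)-u(D)$. Then $\omega_D(o)=0$, and (Γ3) gives

$$u(K_eD)=u(N_{e(D)}D)=u(D)+\omega_D(e(D)).$$

Substitute this into (6) for $K=K_e$, and subtract (6) for $K=\varnothing$. For every equation $x+y=z$ of $E'$, we obtain

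$$\omega_b(x)+\omega_c(y)=\omega_{bc}(z).$$

Applied to the equations (3), this shows that $\omega_b=\omega_{bc}=\omega_c$. Hence $\omega_b$ solves $E'$, and therefore also $E$. For an unknown $x$ of $E$, (Γ4) and (5) give

$$\omega_b(x)=u(N_xb)-u(N_x^-b)=I_m(\theta_x)\ge0.$$

This proves the first property.

*Step 5: from integer solutions to distributions.* Take the subspaces of Step 2, viewed as spaces of linear forms on $\mathbb F_2^d$. We use the centres $Z$ and the following locks:

- $(N_v,U_v)$ for each unknown $v\ne o$ of $E'$;
- $(K_eb,U_x)$ and $(K_ec,U_y)$ for each equation $e$ of $E'$ of the form $x+y=z$.

No set among the $K_e$ and the $N_v$, $v\neq o$, contains another, and the two kinds lie in disjoint parts of $L$. Together with (4), this gives for all $e$, $v$ and $D\subseteq bc$ that

$$U(K_eD)=U_{e(D)},\qquad U(N_vD)=U_v,\qquad U(K_eN_vD)=U_{e(D)}+U_v.\tag{7}$$

In particular $U(D)=0$. Also $U(N_x^-b)=0$, since this set contains no lock.

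The triplets in (Γ1) hold because their conditioning sets contain a centre, which equals $a_\ell$. By Lemma 2, all triplets in $\Lambda(S,S')$ hold if $U(S)=U(S')$. This covers (Γ3), by (7) with $v=e(D)$, and it covers (Γ4).

No lock contains both $b$ and $c$, so Lemma 2 gives the triplets in (Γ2) with $J\ne\varnothing$. For $J=\varnothing$ we use the identity

$$I(b;c\mid K)=I(b;c\mid K\xi)-\big[I(\xi;Kbc)+I(\xi;K)-I(\xi;Kb)-I(\xi;Kc)\big].$$

The first term on the right is zero. For $K=\varnothing$, all terms in the brackets are zero. For $K=K_e$, the brackets equal $\dim U_z-\dim U_x-\dim U_y$, which is zero by (4). Thus $\Gamma$ holds.

Finally, the conditional mutual information of $\theta_x$ is $\dim U(N_xb)-\dim U(N_x^-b)=\dim U_x$. This proves the second property. ∎

### Proposition 3

Put $r=\lfloor2^{n/8}/n\rfloor$. Naming partial sums turns (1) into an addition system with at most $3r^2$ unknowns and at most $2r^2$ equations. For $n\ge162$ we have $3r^2\le2^{n/4}/(54n)$, so Proposition 2 applies. It provides a set $\Gamma$ and triplets $\theta_t$ and $\theta_{ij}=\theta_{x_{ij}}$. For a bipartite graph $G\subseteq\{1,\dots,r\}^2$, put

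$$P_G=\Gamma\cup\{\theta_{ij}:(i,j)\notin G\}.$$

Consider a Horn system of finite size $R$ that is sound and complete on $H$. We claim that

$$\theta_t\text{ is derivable from }P_G\iff G\text{ has no perfect matching}.\tag{8}$$

Suppose that $G$ has a perfect matching. Its indicator, with $t=1$ and the resulting partial sums, is a non-negative integer solution that vanishes on all non-edges. By Proposition 2, there is a distribution in which $P_G$ holds and $\theta_t$ fails. By soundness, $\theta_t$ is not derivable.

Suppose that $G$ has no perfect matching. By Hall's theorem, some set $Q$ of rows has a set $Q'$ of neighbouring columns with $|Q'|<|Q|$. Let $m$ be supermodular and satisfy $P_G$. By Proposition 2, the numbers $t=I_m(\theta_t)$ and $x_{ij}=I_m(\theta_{ij})$ are non-negative and satisfy (1). Since $x_{ij}=0$ on the non-edges,

$$|Q|\,t=\sum_{i\in Q}\sum_{j\in Q'}x_{ij}\le|Q'|\,t.$$

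So $t=0$, and $P_G$ structurally implies $\theta_t$. By Lemma 1 and completeness, $\theta_t$ is derivable. This proves (8).

We now convert the system into a circuit. Let $\Sigma_0$ consist of all triplets and all consequents of rule instances, so that $|\Sigma_0|\le4^n+R$. An instance with a premise outside $\Sigma_0$ is never applied, and we discard it.

Introduce inputs $y_{ij}$. For $\sigma\in\Sigma_0$, let $g_{\sigma,0}$ be $1$ if $\sigma\in\Gamma$. Otherwise, let it be $y_{ij}$ if $\sigma=\theta_{ij}$, and $0$ in the remaining cases. Define

$$g_{\sigma,k+1}=g_{\sigma,k}\vee\bigvee_{\sigma_1\wedge\dots\wedge\sigma_p\to\sigma}\big(g_{\sigma_1,k}\wedge\dots\wedge g_{\sigma_p,k}\big),$$

where the disjunction ranges over the instances with consequent $\sigma$. Then $g_{\sigma,k}$ tells whether $\sigma$ is derivable within $k$ rounds from $\Gamma\cup\{\theta_{ij}:y_{ij}=1\}$.

At most $R$ statements can be added, so $R$ rounds suffice. Each instance has at most $|\Sigma_0|$ distinct premises, so each round needs at most $R\,|\Sigma_0|$ binary gates. The function $F=g_{\theta_t,R}$ is not constant, by (8), and so the constants can be eliminated from the circuit. Thus $F$ has a monotone circuit with at most $(4^n+R)^3$ gates.

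Exchanging all $\wedge$- and $\vee$-gates gives a monotone circuit for $y\mapsto\neg F(\neg y)$. By (8), this function is $\mathrm{Match}_r$. Fact 1 now gives

$$3\log(4^n+R)\ge r^{1/3-o(1)}=2^{n/24-o(n)}.$$

Hence $R\ge2^{2^{n/25}}$ for all $n$ beyond a threshold that depends neither on $H$ nor on the system. ∎

### Corollary 1

A sequence of disjoint non-empty subsets of $V$ is determined by a map $V\to\{0,\dots,n\}$. Each argument of a schema therefore has at most $(n+1)^n$ values, and the schemata together have $2^{O(n\log n)}$ instances.

There are at most $(2^{n+1}+1)^w$ expressions of length at most $w$. The sound system $\mathcal C_w$ thus has size at most $3\cdot4^n+(2^{n+1}+1)^{2w}$, which is $2^{O(n\,2^{n/26})}$ for $w\le2^{n/26}$.

For large $n$, both sizes are below the bound of Proposition 3. ∎

### Proposition 4

Put $N=2^{2^{n/40}}$. Suppose that every consequent of every multiinformation rule on $H$ has a proof from the rule's premises with fewer than $N$ cases. Put $q=\lfloor2^{n/100}+\log(2N)\rfloor$.

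We define a Horn system with an auxiliary statement $[\kappa;\theta]$ for each triplet $\theta$ and each clause $\kappa$ over $\Sigma$ of width at most $q$. Its rule instances are

- $\to[\kappa;\theta]$, if $\kappa$ is a clause of the clausal system or is the unit clause $\neg\theta$;
- $\pi\to[\pi;\theta]$, for every triplet $\pi$;
- $[\kappa;\theta]\wedge[\kappa';\theta]\to[\kappa'';\theta]$, if $\kappa''$ is a propositional consequence of $\kappa$ and $\kappa'$;
- $[\bot;\theta]\to\theta$, where $\bot$ is the empty clause.

This Horn system is sound. Given a distribution, extend the truth values of its triplets to an assignment that satisfies the clausal system. Call $[\kappa;\theta]$ true if $\kappa$ or $\theta$ is true under this assignment. Every rule instance then preserves truth.

The Horn system is also complete on $H$. Let $P$ be one side of a multiinformation rule on $H$, and let $\theta$ be a triplet on the other side. A proof by cases of $\theta$ from $P$ is a decision tree that finds a falsified clause among the clauses of the system, the unit clauses $\pi\in P$, and $\neg\theta$. After removing repeated splits along its paths, and resolving from the leaves upwards, it gives a tree-like resolution refutation with fewer than $2N$ clauses. By Fact 2 there is a refutation of width at most $q$. The Horn system follows this refutation to derive $[\bot;\theta]$ from $P$, and then derives $\theta$.

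There are at most $W=(2|\Sigma|+1)^q$ clauses of width at most $q$, so the Horn system has size at most $4^{n+1}W^3$. The logarithm of this size is

$$O(n+q\log|\Sigma|)=O\big(2^{n/40+n/100}\big).$$

Since $1/40+1/100<1/25$, this contradicts Proposition 3 for large $n$. ∎

## References

1. Afrati, F., Cosmadakis, S.S., Yannakakis, M.: On Datalog vs. polynomial time. J. Comput. Syst. Sci. 51, 177–196 (1995)
2. Ben-Sasson, E., Wigderson, A.: Short proofs are narrow – resolution made simple. J. ACM 48, 149–169 (2001)
3. Boege, T., Bolt, J.H., Studený, M.: Self-adhesivity in lattices of abstract conditional independence models. arXiv:2402.14053 (2024)
4. Bolt, J.H.: Two generalizations of the semi-graphoid rule of probabilistic independence and more. In: ISIPTA 2023, Proceedings of Machine Learning Research, vol. 215 (2023)
5. Bolt, J.H., van der Gaag, L.C.: Generalized rules of probabilistic independence. In: Vejnarová, J., Wilson, N. (eds.) ECSQARU 2021. LNAI, vol. 12897, pp. 590–602. Springer (2021)
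6. Bouckaert, R., Hemmecke, R., Lindner, S., Studený, M.: Efficient algorithms for conditional independence inference. J. Mach. Learn. Res. 11, 3453–3479 (2010)
7. Cavalar, B., Göös, M., Riazanov, A., Sofronova, A., Sokolov, D.: Monotone circuit complexity of matching. arXiv:2507.16105 (2025)
8. De Loera, J.A., Onn, S.: All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim. 17, 806–821 (2006)
9. Ito, M., Saito, A., Nishizeki, T.: Secret sharing scheme realizing general access structure. In: Proceedings of IEEE Globecom 1987, pp. 99–102 (1987)
10. Kühne, L., Yashfe, G.: On entropic and almost multilinear representability of matroids. arXiv:2206.03465 (2022)
11. Li, C.T.: Undecidability of network coding, conditional information inequalities, and conditional independence implication. IEEE Trans. Inf. Theory 69, 3493–3510 (2023)
12. McGill, W.J.: Multivariate information transmission. Psychometrika 19, 97–116 (1954)
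13. Pearl, J.: Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference. Morgan Kaufmann (1988)
14. Razborov, A.A.: Lower bounds of monotone complexity of the logical permanent function. Mat. Zametki 37, 887–900 (1985)
15. Sagiv, Y., Walecka, S.F.: Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies. J. ACM 29, 103–117 (1982)
16. Studený, M.: Multiinformation and the problem of characterization of conditional independence relations. Probl. Control Inf. Theory 18, 3–16 (1989)
17. Studený, M.: Conditional independence relations have no finite complete characterization. In: Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes, vol. B, pp. 377–396. Kluwer, Dordrecht (1992)
18. Studený, M.: Structural semigraphoids. Int. J. Gen. Syst. 22, 207–217 (1994)
19. Studený, M.: Probabilistic Conditional Independence Structures. Springer, London (2005)
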